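\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{{\rm U}}
\newcommand{\W}{{\rm W}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\title{Hidden convexity of quadratic systems is universal and $\forall\exists\mathbb{R}$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of deciding whether the image of a quadratic system, enlarged by the nonnegative orthant, is convex. The problem is complete for $\AER$, the second level of the real polynomial hierarchy, even if the objective is $-\|x\|^2$ and all constraints are positive definite forms. The same is true for the convexity of the joint numerical range of real symmetric or of Hermitian matrices. We also prove two universality results. A joint numerical range can contain the whole boundary of its convex hull and have holes with the homotopy type of any open semialgebraic set. Every closed semialgebraic set is the set of parameters at which some affine family of joint numerical ranges is convex. For trust-region systems with linear inequalities, a recession condition of Huy et al.\ is shown to be necessary when the objective is nonconvex, while a second convex quadratic constraint makes the problem coNP-hard. Consequences for the S-lemma and for strong duality are given.
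\end{abstract}

\section{Introduction}

Many nonconvex quadratic programs can be solved through their Lagrangian duals, and the usual reason is that a certain image of the data is convex. For quadratic functions $f,g_1,\ldots,g_m$ on $\R^n$, put
$$\U(f,g_1,\ldots,g_m):=\{(f(x),g_1(x),\ldots,g_m(x)):x\in\R^n\}+\R^{m+1}_+ .$$
The system has \emph{hidden convexity} if this set is convex. Under Slater's condition, hidden convexity yields the S-lemma and strong duality (see \cite{LH,PT}). For real symmetric or Hermitian forms $q=(q_1,\ldots,q_m)$, the corresponding compact set is the \emph{joint numerical range}
$$\W(q):=\{q(v):\|v\|=1\}.$$

Systems of few functions are well understood. For two Hermitian forms, Toeplitz \cite{To} proved that the outer boundary of $\W(q)$ is convex, and Hausdorff \cite{Ha} proved that there are no holes. Real counterparts are due to Dines, Brickman and Polyak \cite{Di,Br,Po}. The set $\U(f,g_1)$ is always convex \cite{TT,FO}. Recently, Tuan and Huy \cite{TH} characterized hidden convexity of three forms by the existence of a semidefinite multiplier or of a common negative direction.

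For many functions, the known results are mostly sufficient conditions. Dimension conditions for trust-region systems were given in \cite{JL,BJL}. Huy, Hung, Nghi, Tuan and Tuyen \cite{HHNTT} treat convex constraints, one of which is strictly convex. They obtain hidden convexity from a convexifying multiplier and a recession direction, as a partial solution of the problem of determining when $\U$ is convex. Another line of work deduces convexity from the behaviour of the supporting hyperplanes \cite{GJK,Dy}, and detects nonconvexity by searching for a nonconvex face \cite{DGVP}.

On the negative side, Ramana and Goldman \cite{RG} showed that deciding convexity of a quadratic image is NP-hard. To our knowledge, no stronger lower bound has been published. NP-hardness leaves room for a complete characterization by certificates. For instance, copositivity is hard to decide, but its failure is always certified by a vector. Star-shapedness of a smooth compact region is defined with two quantifier blocks, but a theorem of convex geometry removes one of them \cite{SSstar}. This leads to the following question:

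``{\it Is hidden convexity, or its failure, always certified by objects such as multipliers, recession directions or nonconvex faces}?''

We show that the answer is negative unless the real polynomial hierarchy collapses. Our contributions are the following.

$\bullet$ Deciding hidden convexity is $\AER$-complete, already for $f=-\|x\|^2$ and positive definite forms $g_i$, hence within the setting of \cite{HHNTT}. Deciding convexity of $\W(q)$ is $\AER$-complete over both $\R$ and $\C$ (Theorem~\ref{complete}). The real problem remains $\Pi_2^p$-hard when an inverse polynomial tolerance is allowed (Proposition~\ref{gap}).

$\bullet$ Without any complexity assumption, the holes of a real joint numerical range with convex outer boundary can have any semialgebraic homotopy type. Moreover, every closed semialgebraic condition is the exact convexity criterion of some affine family of systems (Theorem~\ref{universal}).

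$\bullet$ For a nonconvex objective, one ball and linear inequalities, the recession condition of \cite{HHNTT} is necessary as well as sufficient. With one more convex quadratic constraint, deciding hidden convexity is coNP-hard (Proposition~\ref{TP} and Theorem~\ref{CDT}).

$\bullet$ Validity of the S-lemma, or of strong duality, for all right-hand sides is $\AER$-complete. The right-hand sides with a duality gap can form a set of any semialgebraic homotopy type (Section~5).

The main difficulty comes from compactness. A reduction has to make every boundary point of $\conv\W(q)$ attained, without also filling the interior by accident. Our tool is a family of systems, built from skew-symmetric matrix pencils, for which $\conv\W(q)\setminus\W(q)$ can be computed exactly.

Section~2 fixes notation and collects three lemmas. Section~3 contains the construction and the main theorems. Section~4 treats trust-region systems, and Section~5 treats the S-lemma and duality.

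\section{Notation and preliminaries}

Throughout, $\F$ is $\R$ or $\C$. We regard $\F^n$ as a real Euclidean space with $\langle u,v\rangle={\rm Re}\,\bar u^Tv$. The superscript $^T$ is transposition without conjugation. A \emph{quadratic form} is a function $\bar v^TAv$ with $\bar A^T=A$. A complex-valued component of a map is counted as two real components. Inequalities between vectors are componentwise, and $\mathbf 1$ is the vector of ones.

The \emph{defect} of a set $S$ is
$$\Delta(S):=\conv S\setminus S .$$
If $\Delta(\W(q))$ is open in $\R^m$, then $\W(q)$ contains the whole boundary of its convex hull.

The class $\AER$ consists of the problems that reduce in polynomial time to the truth of a sentence $\forall a\,\exists b\;\Phi(a,b)$. Here $a,b$ are real vectors and $\Phi$ is a Boolean combination of polynomial inequalities with integer coefficients. The classes $\exists\R$ and $\forall\R$ are defined with one quantifier block. Polynomials are given as sums of monomials with exponents in unary. In all decision problems, the input data have rational real and imaginary parts.

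\begin{lemma}\label{SS} {\rm (see \cite[Corollary~2.12]{SS})}
It is $\AER$-complete to decide, for a polynomial $E$ with integer coefficients, whether
\begin{equation}\label{sentence}
\forall a\in[-1,1]^k\ \ \exists b\in[-1,1]^{k'}:\quad E(a,b)=0 .
\end{equation}
\end{lemma}

We may assume in \eqref{sentence} that $E\ge0$ everywhere and $\deg E\le4$. Indeed, introduce an existential variable in $[-1,1]$ for each partial product of each monomial, and add the squares of the resulting equations of degree at most two.

The next lemma is a simple case of the universality of determinants \cite{Va}.

\begin{lemma}\label{pencil}
Let $P(z)$ be a polynomial with real coefficients. There is a matrix $N(z_0,z)=-N(z_0,z)^T$, whose entries are linear forms with real coefficients, that is singular at a real or complex point if and only if $z_0=0$ or $P(z/z_0)=0$. For rational $P$, it can be computed in polynomial time.
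\end{lemma}

\begin{proof}
Write $P=\sum_\alpha c_\alpha z^\alpha$ and take an unknown $u_0$. For each monomial $z^\alpha=z_{j_1}\cdots z_{j_{|\alpha|}}$, put $u_{\alpha,0}:=u_0$ and take unknowns $u_{\alpha,1},\ldots,u_{\alpha,|\alpha|}$. The square linear system
\begin{equation}\label{chain}
u_{\alpha,\nu}-z_{j_\nu}u_{\alpha,\nu-1}=0\quad(1\le\nu\le|\alpha|),\qquad \sum_\alpha c_\alpha u_{\alpha,|\alpha|}=0
\end{equation}
has a nonzero solution exactly when $P(z)=0$. Its matrix $L_1(z)$ is affine in $z$. Put $L:={\rm diag}(z_0,\,z_0L_1(z/z_0))$ and $N:=\begin{pmatrix}0&L\\-L^T&0\end{pmatrix}$.
\end{proof}

The last lemma transfers results from $\W$ to $\U$.

\begin{lemma}\label{transfer}
Let $q=(q_1,\ldots,q_m)$ be quadratic forms on $\R^n$ and let $q_{m+1}:=-\sum_{i\le m}q_i$. Put
$$f(x):=-\|x\|^2,\qquad g_i(x):=q_i(x)+c\|x\|^2,\quad i=1,\ldots,m+1,$$
where $c>0$ is so large that all $g_i$ are positive definite. Then $\U:=\U(f,g_1,\ldots,g_{m+1})$ is convex if and only if $\W(q)$ is convex. If $\Delta(\W(q))$ is open, then it is homotopy equivalent to $\Delta(\U)$.
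\end{lemma}

\begin{proof}
The image $S$ of $(f,g_1,\ldots,g_{m+1})$ lies in the hyperplane $\mathcal H=\nu^\perp$, where $\nu=((m+1)c,1,\ldots,1)>0$. A linear isomorphism $\mathcal H\to\R^{m+1}$ maps $S$ onto the cone generated by $\{1\}\times\W(q)$. Since $\nu>0$, we have $\U\cap\mathcal H=S$. This proves the first assertion.

Suppose that $\Delta(\W(q))$ is open. Then $\Delta(S)$ is open in $\mathcal H$ and homeomorphic to $\Delta(\W(q))\times\R$. For $\nu^T\omega\ge0$, let $T_\omega$ be the simplex $(\omega-\R^{m+2}_+)\cap\mathcal H$. We have $\omega\in\Delta(\U)$ if and only if $T_\omega$ meets $\conv S$ but not $S$. As $T_\omega$ is connected and $\conv S$ is closed, this means that $T_\omega\subset\Delta(S)$. Moving $\omega$ in the direction $-\mathbf 1$ until it reaches $\mathcal H$ only shrinks $T_\omega$. This is a deformation retraction of $\Delta(\U)$ onto $\Delta(S)$.
\end{proof}

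\section{Main results}

We first describe the systems on which the results of this section rest. Let $I$ be an index set with $p\ge1$ elements, and let $y=(\xi,\eta)\in\F^k\times\F^\ell$ with $k\ge0$ and $\ell\ge1$. Let $h_i$, $i\in I$, be positive definite quadratic forms with $\sum_ih_i(\eta)=\|\eta\|^2$, and put
$$H_i(y):=\|\xi\|^2/p+h_i(\eta).$$
For $i\in I$, let $N_i(y_0,y)=-N_i(y_0,y)^T$ be a $d_i\times d_i$ matrix depending $\F$-linearly on $(y_0,y)\in\F^{1+k+\ell}$. Put $d:=\sum_id_i$.

The variable of our system is $v=(y_0,y,s,x)$, where $s\in\F^p$ and $x=(x_i)_{i\in I}$ with $x_i\in\F^{d_i}$. Define $q(v):=(\bar y_0\xi,\,r,\,w,\,t)$ by
\begin{equation}\label{system}
r_i:=|s_i|^2+H_i(y),\qquad w_i:=\bar s_ix_i+N_i(y_0,y)\bar x_i,\qquad t:=\|x\|^2 .
\end{equation}
All real components of $q$ are quadratic forms in $v$.

Let $(\xi,\rho)\in\F^k\times\R^p_+$. A \emph{witness} for $(\xi,\rho)$ is a pair $(\eta,i)$ such that
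$$h_j(\eta)\le\rho_j\ \ \forall j\in I,\qquad h_i(\eta)=\rho_i,\qquad \det N_i(1,\xi,\eta)=0 .$$
Let $\Omega$ be the set of pairs $(\xi,\rho)\in\F^k\times\R^p_+$ that have no witness.

\begin{theorem}\label{defect}
Suppose that, for every $i\in I$,
\begin{description}
\item[${\rm (A_1)}$] $\|N_i(0,y)u\|^2\le H_i(y)\|u\|^2$ for all $y$ and $u$;
\item[${\rm (A_2)}$] $N_i(0,y)$ and $N_i(1,\xi,0)$ are singular for all $y$ and $\xi$.
\end{description}
Then $\Delta(\W(q))$ is open and homeomorphic to $\Omega\times\F^d\times\R$. In particular, $\W(q)$ is convex if and only if $\Omega=\emptyset$.
\end{theorem}

\begin{proof}
{\it Step 1: A convex function.} For fixed $(y_0,y,s)$, let $M:\F^d\to\F^d$ be the real-linear map $x\mapsto w$ in \eqref{system}. Its adjoint is given by $(M^*u)_i=s_iu_i-N_i\bar u_i$. Skew-symmetry gives $\bar u_i^TN_i\bar u_i=0$, so the mixed terms vanish and
\begin{equation}\label{norm}
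\|Mu\|^2=\|M^*u\|^2=\sum_{i\in I}\big(|s_i|^2\|u_i\|^2+\|N_i(y_0,y)\bar u_i\|^2\big).
\end{equation}
Thus $M$ is singular if and only if, for some $i$, $s_i=0$ and $N_i(y_0,y)$ is singular.

Fix $y_0\in\{0,1\}$. Let $H_i(y)\le r_i$ for all $i$, and choose $s$ with $|s_i|^2=r_i-H_i(y)$. Define $\psi(y,r,w):=\inf\{\|x\|^2:Mx=w\}\in[0,+\infty]$. By least-squares duality and \eqref{norm},
$$\psi(y,r,w)=\sup_{u\in\F^d}\Big\{2\langle w,u\rangle-\sum_ir_i\|u_i\|^2+\sum_i\big(H_i(y)\|u_i\|^2-\|N_i(y_0,y)\bar u_i\|^2\big)\Big\}.$$
Neither $\psi$ nor the singularity of $M$ depends on the choice of $s$. For fixed $u$, the expression in braces is linear in $(r,w)$ plus a quadratic function of $y$, which is convex by ${\rm (A_1)}$. Hence $\psi$ is jointly convex and lower semicontinuous. It is finite and continuous near points where $M$ is nonsingular. Since $M$ is a square matrix over $\R$,
\begin{equation}\label{fibre}
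\{\|x\|^2:Mx=w\}=\begin{cases}\{\psi(y,r,w)\}&\text{if $M$ is nonsingular},\\ [\psi(y,r,w),+\infty)&\text{if $M$ is singular}.\end{cases}
\end{equation}

\medskip\noindent
{\it Step 2: The set $S_1:=\{q(v):y_0=1\}$.} Given $(\xi,r)$, write
$$\rho_i:=r_i-\|\xi\|^2/p,\qquad C(\rho):=\{\eta:h_i(\eta)\le\rho_i\ \forall i\}.$$
The set $C(\rho)$ is compact and convex. By Step~1,
$$K:=\{(\xi,r,w,t):\psi(\xi,\eta,r,w)\le t\text{ for some }\eta\in C(\rho)\}$$
is closed and convex, and it contains $S_1$. For a point of $K$, choose $x$ with $Mx=w$ and $\|x\|^2\le t$, and choose $x'$ with $\|x'\|^2=t-\|x\|^2$. The point is the midpoint of the two values of $q$ obtained from $x\pm x'$. Hence $K=\conv S_1$.

Let $(\xi,r,w,t)\in K$, with $\psi\le t$ at $\eta\in C(\rho)$. Suppose first that $(\xi,\rho)$ has a witness $(\eta^*,i)$. Then $M$ is singular at $\eta^*$. Let $\eta'$ be the last point of the segment from $\eta$ to $\eta^*$ at which $\psi\le t$; it exists by lower semicontinuity. If $M$ is nonsingular at $\eta'$, then $\eta'\ne\eta^*$, and continuity gives $\psi=t$ at $\eta'$. Whether or not $M$ is singular at $\eta'$, \eqref{fibre} now shows that $(\xi,r,w,t)\in S_1$.

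Suppose next that $(\xi,\rho)\in\Omega$. Then $M$ is nonsingular on all of $C(\rho)$. By \eqref{fibre}, the attained values of $t$ form the interval between the minimum and the maximum of $\psi$ on $C(\rho)$. Therefore
\begin{equation}\label{hole}
\Delta(S_1)=\Big\{(\xi,r,w,t):(\xi,\rho)\in\Omega,\ \ t>\max_{\eta\in C(\rho)}\psi(\xi,\eta,r,w)\Big\}.
\end{equation}
By compactness, the pairs with a witness form a closed set. By ${\rm (A_2)}$, $(0,i)$ is a witness whenever $\rho_i=0$. So $\Omega$ is open in $\F^k\times\R^p$, and $\rho>0$ on $\Omega$. The set $C(\rho)$ depends continuously on $\rho>0$, so the maximum in \eqref{hole} is continuous on $\Omega\times\F^d$. It follows that $\Delta(S_1)$ is open and homeomorphic to $\Omega\times\F^d\times\R$.

\medskip\noindent
{\it Step 3: The set $S_0:=\{q(v):y_0=0\}$.} For $r\ge0$, the compact convex set $\{y:H_i(y)\le r_i\ \forall i\}$ contains a point at which some constraint is active. By ${\rm (A_2)}$, $M$ is singular there. The segment argument of Step~2, with $y$ in place of $\eta$, shows that $S_0$ consists of all $(0,r,w,t)$ such that $\psi(y,r,w)\le t$ for some $y$ in this set. Hence $S_0$ is convex.

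\medskip\noindent
{\it Step 4: Passing to the sphere.} Consider the cone $\hat S$ of all vectors $(|y_0|^2,q(v))$. Its sections with first coordinate $0$ and $1$ are $S_0$ and $S_1$, because $q$ is unchanged when $v$ is multiplied by a scalar of modulus one. The corresponding sections of $\conv\hat S$ are $S_0$ and $K$. The first claim follows from Step~3. For the second, note that the vectors with $y_0\ne0$ are dense. So $\hat S$ lies in the closure of the convex cone generated by $\{1\}\times K$, whose section is the closed set $K$.

Thus $\Delta(\hat S)$ is the open cone generated by $\{1\}\times\Delta(S_1)$. Finally,
$$|y_0|^2+\sum_ir_i+t=\|v\|^2 .$$
So $\W(q)$ is, after deleting the first coordinate, the section of $\hat S$ by a hyperplane that meets each ray of $\conv\hat S$ exactly once. Hence $\Delta(\W(q))$ is open, and projection along rays maps it homeomorphically onto $\Delta(S_1)$.
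\end{proof}

The mechanism of the proof is already visible in four variables.

\begin{example}
For $(s,\eta,x_1,x_2)\in\R^4$, let
$$r=s^2+\eta^2,\qquad w=(sx_1+\tfrac12\eta x_2,\ sx_2-\tfrac12\eta x_1),\qquad t=x_1^2+x_2^2 .$$
Then $\|w\|^2=(s^2+\eta^2/4)\,t$. On the unit sphere we have $r=1-t$, and $(w,t)$ fills the set
$$t(1-t)/4\le\|w\|^2\le t(1-t).$$
This is a solid ball with an ellipsoidal hole. The hole is present because $x\mapsto w$ is nonsingular whenever $r>0$.
\end{example}

We now choose the data of Theorem~\ref{defect} so that witnesses correspond to zeros of a given polynomial.

\begin{proposition}\label{encode}
Let $D(\xi,z)$ be a polynomial with real coefficients in $(\xi,z)\in\F^k\times\F^l$, $l\ge1$, and let
$$Z:=\{\xi\in\F^k:D(\xi,z)=0\text{ for some $z$ with }\textstyle\max_j|z_j|\le1\}.$$
There is a system $q_D$ of the form \eqref{system}, satisfying ${\rm (A_1)}$ and ${\rm (A_2)}$, such that:
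\begin{description}
\item[$(i)$] $\W(q_D)$ is convex if and only if $Z=\F^k$;
\item[$(ii)$] if $D(\xi,\cdot)$ has no zero in $\F^l$ whenever $\xi\notin Z$, then $\Delta(\W(q_D))$ is homeomorphic to $(\F^k\setminus Z)\times\R^J$ for some $J$.
\end{description}
For rational $D$, the system $q_D$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Let $I=\{0,\ldots,l\}$, $\eta=(\eta_0,\ldots,\eta_l)$, and
$$h_i(\eta):=\frac{|\eta_i|^2+\|\eta\|^2}{l+2}.$$
These forms add up to $\|\eta\|^2$. With $j$ running from $1$ to $l$, they satisfy
\begin{equation}\label{hid}
h_j-h_0=\frac{|\eta_j|^2-|\eta_0|^2}{l+2},\qquad |\eta_0|^2=h_0-\sum_j(h_j-h_0).
\end{equation}
Fix an integer $e>\deg_zD$, for instance $e=\deg_zD+1$, and define the polynomials
$$P_0(\xi,\eta):=\eta_0^{\,e}\,D(\xi,\eta_1/\eta_0,\ldots,\eta_l/\eta_0),\qquad P_j(\xi,\eta):=\eta_j-\eta_0 .$$
Note that $P_0$ is divisible by $\eta_0$. Let $N_i$ be the matrix given by Lemma~\ref{pencil} for $P_i$, divided by $l+2$ times the sum of the absolute values of its coefficients. Then ${\rm (A_1)}$ holds because $H_i(y)\ge\|y\|^2/(l+2)$, and ${\rm (A_2)}$ holds because $P_i(\xi,0)=0$. Consider the nonempty open convex cone
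$$\Gamma:=\Big\{\rho:\rho_j>\rho_0\ \ \forall j\ge1,\quad \sum_j(\rho_j-\rho_0)<\rho_0\Big\}.$$

\noindent
{\it Case 1: $\rho\in\R^{l+1}_+\setminus\Gamma$.} We show that $(\xi,\rho)$ has a witness for every $\xi$. If $\min_i\rho_i$ is attained at some $j\ge1$, take $\eta_0=\eta_j$ and all other coordinates zero, and scale $\eta$ so that $h_j(\eta)=\rho_j$. Then $(\eta,j)$ is a witness.

Otherwise $\rho_j>\rho_0$ for all $j\ge1$, and $\sum_j(\rho_j-\rho_0)\ge\rho_0$. Take $\eta_0=0$, and choose the numbers $|\eta_j|^2/(l+2)\in[0,\rho_j-\rho_0]$ with sum $\rho_0$. Then $(\eta,0)$ is a witness.

\medskip\noindent
{\it Case 2: $\rho\in\Gamma$.} If $D(\xi,z)=0$ and $\max_j|z_j|\le1$, let $\eta$ be a multiple of $(1,z)$ with $h_0(\eta)=\rho_0$. Then $h_j(\eta)\le\rho_0<\rho_j$, so $(\eta,0)$ is a witness.

Conversely, let $(\eta,i)$ be a witness. If $i\ge1$, then $\rho_i=h_i(\eta)=h_0(\eta)\le\rho_0$, which is impossible. So $i=0$, and \eqref{hid} gives
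$$|\eta_0|^2\ge\rho_0-\sum_j(\rho_j-\rho_0)>0 .$$
Thus $z_j:=\eta_j/\eta_0$ defines a zero of $D(\xi,\cdot)$, and $|z_j|^2\le1+(l+2)(\rho_j-\rho_0)/|\eta_0|^2$. If $(\xi,\rho)$ has a witness for every $\rho\in\Gamma$, we let $\rho\to\mathbf 1$ and obtain $\xi\in Z$ by compactness.

\medskip
The two cases show that $\Omega=\emptyset$ if and only if $Z=\F^k$. Under the hypothesis of $(ii)$, they show that $\Omega=(\F^k\setminus Z)\times\Gamma$. Both assertions now follow from Theorem~\ref{defect}.
\end{proof}

Our first main theorem concerns universality.

\begin{theorem}\label{universal}
Let $T\subset\R^k$ be a closed semialgebraic set.
\begin{description}
\item[$(i)$] There are real quadratic forms $q$ such that $\W(q)$ contains the boundary of its convex hull, and $\Delta(\W(q))$ is open and homeomorphic to $(\R^k\setminus T)\times\R^J$ for some $J$.
\item[$(ii)$] There are real quadratic forms $q^\tau$, depending affinely on $\tau\in\R^k$, such that $\W(q^\tau)$ is convex if and only if $\tau\in T$.
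\end{description}
\end{theorem}

\begin{proof}
By the finiteness theorem \cite[Theorem~2.7.2]{BCR}, $T=\bigcup_a\bigcap_b\{\xi:\pi_{ab}(\xi)\ge0\}$ for finitely many polynomials $\pi_{ab}$. Put
$$D(\xi,z):=\prod_a\sum_b\big((1+\pi_{ab}(\xi)^2)z_{ab}^2-\pi_{ab}(\xi)\big)^2 .$$
For $\xi\in T$, the polynomial $D(\xi,\cdot)$ has a zero in the unit cube. For $\xi\notin T$, it has no real zero. So $(i)$ follows from Proposition~\ref{encode}$(ii)$ and Theorem~\ref{defect}.

For $(ii)$, let $N_i(y_0,\xi,\eta)$ be the matrices constructed for $D$, and put $N_i^\tau(y_0,\eta):=N_i(y_0,y_0\tau,\eta)$. They define a system $q^\tau$ of the form \eqref{system} with no variable $\xi$, and $q^\tau$ is affine in $\tau$. Since $N^\tau_i(0,\eta)=N_i(0,0,\eta)$, condition ${\rm (A_1)}$ holds for all $\tau$, and so does ${\rm (A_2)}$. The matrix $N_i^\tau(1,\eta)$ is singular exactly when $P_i(\tau,\eta)=0$. The two cases in the proof of Proposition~\ref{encode} therefore show that $\W(q^\tau)$ is convex if and only if $D(\tau,\cdot)$ has a zero in the unit cube.
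\end{proof}

\begin{remark}
Part $(ii)$ cannot be improved. In any affine family, the parameters with convex range form a semialgebraic set by quantifier elimination. This set is closed because $\W(q)$ is continuous in $q$ for the Hausdorff metric. By Lemma~\ref{transfer}, part $(ii)$ also holds for hidden convexity with $f=-\|x\|^2$ and positive definite $g_i$, when $\tau$ is restricted to a bounded set.
\end{remark}

Our second main theorem determines the complexity of the problem.

\begin{theorem}\label{complete}
Each of the following problems is $\AER$-complete:
\begin{description}
\item[$(a)$] decide whether the joint numerical range of given real symmetric matrices is convex;
\item[$(b)$] decide whether the joint numerical range of given Hermitian matrices is convex;
\item[$(c)$] decide whether $\U(f,g_1,\ldots,g_m)$ is convex, either for arbitrary quadratic functions or for $f=-\|x\|^2$ and positive definite forms $g_i$.
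\end{description}
\end{theorem}

\begin{proof}
The definition of convexity is a $\forall\exists$ sentence in each case, so only hardness has to be proved. We start from \eqref{sentence}, with $E\ge0$ and $\deg E\le4$.

\medskip
$(a)$ Put $z=(a,b)$ and
$$D(\xi,z):=E(a,b)+\sum_{j=1}^k\big((1+\xi_j^2)a_j-2\xi_j\big)^2 .$$
The function $2\xi_j/(1+\xi_j^2)$ maps $\R$ onto $[-1,1]$. Hence $Z=\R^k$ if and only if \eqref{sentence} holds, and Proposition~\ref{encode} applies.

\medskip
$(b)$ Over $\C$, a sum of squares does not express a conjunction, so we use the maximum principle instead. Let $\phi(\xi,\beta)$ be the Laurent polynomial obtained from $E$ by substituting
$$a_j=\tfrac12(\xi_j+\xi_j^{-1}),\qquad b_j=\tfrac12(\beta_j+\beta_j^{-1}).$$
In each of its monomials, the absolute values of the exponents add up to at most $4$. Let $L$ be the least positive integer that bounds the sum of the absolute values of its coefficients. When all variables have modulus one, $\phi=E({\rm Re}\,\xi,{\rm Re}\,\beta)\in[0,L]$.

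For $\xi\in(\C\setminus\{0\})^k$ and $z=(\zeta,\beta,\gamma,\delta)\in\C\times\C^{k'}\times\C^k\times\C^k$, put
$$\Phi(\xi,z):=\zeta\,(\beta_1\cdots\beta_{k'})^4\big(L-\phi(\xi,\beta)\big)+\frac L4\sum_{j=1}^k\Big((\gamma_j+\delta_j)^2\xi_j^4+(\gamma_j-\delta_j)^2\xi_j^{-4}\Big).$$
This is a polynomial in $z$. Let $z$ range over the closed unit polydisc. The $k+1$ summands involve disjoint sets of coordinates of $z$, and each of them ranges over a closed disc centred at $0$. By the maximum principle, the first radius is the maximum of $|L-\phi(\xi,\beta)|$ over the torus $|\beta_1|=\cdots=|\beta_{k'}|=1$. The other radii are $LR_j^4$, where $R_j:=\max\{|\xi_j|,|\xi_j|^{-1}\}$. Indeed, $|\gamma_j+\delta_j|^2+|\gamma_j-\delta_j|^2\le4$, and the resulting bound is attained for $\gamma_j=1$ and one of $\delta_j=\pm1$. So $\Phi(\xi,\cdot)$ ranges over the disc of radius
$$\mu(\xi):=\max_{|\beta_1|=\cdots=|\beta_{k'}|=1}|L-\phi(\xi,\beta)|+L\sum_jR_j^4 .$$

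Let $\xi'_j:=\xi_j/|\xi_j|$ and $R:=\max_jR_j$. For $\beta$ in the torus, a comparison of monomials gives $|\phi(\xi,\beta)-\phi(\xi',\beta)|\le L(R^4-1)$. Also $\sum_jR_j^4\ge k+(R^4-1)$. Consequently,
$$\mu(\xi)\ \ge\ \mu(\xi')=L(k+1)-\min_{b\in[-1,1]^{k'}}E({\rm Re}\,\xi',b).$$
Thus \eqref{sentence} holds if and only if $\mu(\xi)\ge L(k+1)$ for all $\xi\in(\C\setminus\{0\})^k$. Now define
$$D(\xi,z):=(\xi_1\cdots\xi_k)^4\big(\Phi(\xi,z)-L(k+1)\big).$$
This is a rational polynomial of polynomial size. We have shown that \eqref{sentence} holds if and only if $Z\supset(\C\setminus\{0\})^k$. Since $Z$ is closed, this is equivalent to $Z=\C^k$. Proposition~\ref{encode}, with $\F=\C$, completes the reduction.

\medskip
$(c)$ This follows from $(a)$ and Lemma~\ref{transfer}.
\end{proof}

\begin{remark}
Conditions ${\rm (H_1)}$ and ${\rm (H_2)}$ of \cite{HHNTT}, like the criterion of \cite{TH}, assert the existence of multipliers and directions that satisfy polynomial relations. Suppose that hidden convexity were equivalent to some existential sentence computable from the data in polynomial time. Then Theorem~\ref{complete} would give $\AER=\exists\R$. If its failure were equivalent to such a sentence, we would get $\AER=\forall\R$. In either case $\exists\R=\forall\R$, and the real polynomial hierarchy would collapse to its first level.
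\end{remark}

\begin{remark}
In all instances constructed for $(a)$ and $(b)$, every proper face of $\conv\W(q)$ lies in $\W(q)$. So the problems remain complete under this promise. In particular, the search for nonconvex faces in \cite{DGVP}, which is designed for generic maps, cannot distinguish these instances.
\end{remark}

The next result shows that the second quantifier is not an effect of exact arithmetic. Here $\Pi_2^p$ is the universal class at the second level of the ordinary polynomial hierarchy.

\begin{proposition}\label{gap}
There is a constant $c$ such that, for $m\le n$ rational symmetric $n\times n$ matrices with entries in $[-1,1]$, it is $\Pi_2^p$-hard to distinguish between the following cases: $\W(q)$ is convex; some point of $\conv\W(q)$ has distance at least $n^{-c}$ from $\W(q)$.
\end{proposition}

\begin{proof}
It is $\Pi_2^p$-hard to decide whether for every $a\in\{\pm1\}^k$ some $b\in\{\pm1\}^{k'}$ satisfies a given 3-CNF formula \cite{St}. For each clause $\kappa$, let $\pi_\kappa$ be the product of three factors of the form $1\pm a_j$ or $1\pm b_j$, each vanishing when its literal is true. Put $z=(a,b,\gamma)\in\R^l$ and
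$$D:=\sum_j\big((1+\xi_j^2)\gamma_j^2-a_j\xi_j\big)^2+\sum_j(a_j^2-1)^2+\sum_j(b_j^2-1)^2+\sum_\kappa\pi_\kappa^2 .$$
We use $q=q_D$ with $e=7$. If the sentence is true, the choice $a_j=\pm1$ with $a_j\xi_j\ge0$ shows that $Z=\R^k$. So $\W(q)$ is convex.

Suppose that the sentence fails at $\xi^*\in\{\pm1\}^k$. Then
\begin{equation}\label{sixteenth}
D(\xi,z)\ge1/16\quad\text{whenever }\|\xi-\xi^*\|\le1/2,\ z\in\R^l .
\end{equation}
Indeed, $D<1/16$ implies $|a_j|,|b_j|>3/4$ and $a_j\xi_j>-1/4$, so $a$ has the signs of $\xi^*$. The signs of $(a,b)$ then violate some clause $\kappa$, and $\pi_\kappa\ge1$, a contradiction.

Let $\rho^*_0=1$ and $\rho_j^*=1+1/(2l)$ for $j\ge1$, and let $r_i^*=\rho_i^*+k/p$. The point $\omega^*=(\xi^*,r^*,0,1)$ lies in the set $K$ from the proof of Theorem~\ref{defect}. Let $y_0=1$ and $\varepsilon:=\|q(v)-\omega^*\|\le1/2$. We show that $\varepsilon\ge n^{-O(1)}$. Write $O^*(\varepsilon)$ for a quantity bounded in absolute value by $n^{O(1)}\varepsilon$.

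We have $\|v\|\le n^{O(1)}$, and $\|x_i\|^2\ge1/(2p)$ for some $i$. By \eqref{norm}, both $s_i$ and the least singular value of $N_i(1,y)$ are $O^*(\varepsilon)$. Hence the system \eqref{chain} for $P_i$ has residual $O^*(\varepsilon)$ at some unit vector $u$. The degree of $P_i$ is bounded. Substitution therefore shows that each $u_{\alpha,\nu}$ equals $u_0$ times a monomial in $y$, up to $O^*(\varepsilon)$, and that $u_0P_i(y)=O^*(\varepsilon)$. Unless $\varepsilon\ge n^{-O(1)}$ already holds, this gives $|u_0|\ge n^{-O(1)}$. We thus have
$$P_i(y)=O^*(\varepsilon),\qquad h_i(\eta)=\rho_i^*+O^*(\varepsilon),\qquad h_j(\eta)\le\rho_j^*+O^*(\varepsilon)\ \ \forall j\in I .$$
If $i\ge1$, the first relation gives $h_i-h_0=O^*(\varepsilon)$, while the others give $h_i-h_0\ge1/(2l)-O^*(\varepsilon)$. If $i=0$, then $\eta_0^2\ge1/2-O^*(\varepsilon)$ by \eqref{hid}, while $|P_0(y)|\ge|\eta_0|^7/16$ by \eqref{sixteenth}. In both cases $\varepsilon\ge n^{-O(1)}$.

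So $\omega^*$ has distance at least $n^{-O(1)}$ from $S_1$. At the point of $\conv\W(q)$ corresponding to $\omega^*$, the deleted coordinate $|y_0|^2$ is at least $n^{-O(1)}$. The projection along rays in Step~4 is therefore $n^{O(1)}$-Lipschitz on a ball of radius $n^{-O(1)}$ around that point. The assertion follows.
\end{proof}

\section{Hidden convexity of trust-region systems}

We now consider systems with one or two nonlinear constraints and any number of linear ones. Constant terms only translate $\U$, so we omit them. First let
$$f(x)=x^TAx+a^Tx,\qquad g_1(x)=\|x-x_0\|^2,\qquad g_i(x)=b_i^Tx,\quad i=2,\ldots,m,$$
and let $\bar\lambda$ be the least eigenvalue of the symmetric matrix $A$. If $\bar\lambda\ge0$, all the functions are convex, and so is $\U$. The following condition was introduced in \cite{HHNTT}:
\begin{description}
\item[${\rm (H_3)}$] Some $v\ne0$ satisfies $Av=\bar\lambda v$, $(a+2\bar\lambda x_0)^Tv\le0$ and $b_i^Tv\le0$ for $i=2,\ldots,m$.
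\end{description}

\begin{proposition}\label{TP}
If $\bar\lambda<0$, then $\U(f,g_1,\ldots,g_m)$ is convex if and only if ${\rm (H_3)}$ holds.
\end{proposition}

\begin{proof}
Sufficiency is \cite[Proposition~3.2]{HHNTT}. Suppose that $\U$ is convex, and let $u$ be a unit eigenvector for $\bar\lambda$. Averaging the values at $x_0\pm\tau u$ gives a point $x_\tau$ with
$$f(x_\tau)\le f(x_0)+\bar\lambda\tau^2,\qquad g_1(x_\tau)\le\tau^2,\qquad g_i(x_\tau)\le g_i(x_0),\quad i\ge2 .$$
All $x_\tau$ lie in the closed convex set defined by $f-\bar\lambda g_1\le f(x_0)$ and $g_i\le g_i(x_0)$ for $i\ge2$. This set is unbounded because $f(x_\tau)\to-\infty$. Any of its nonzero recession directions satisfies ${\rm (H_3)}$.
\end{proof}

With one ball, hidden convexity is thus decided by an eigenspace and a system of linear inequalities. Unless ${\rm P}={\rm NP}$, no efficient criterion exists for the CDT (Celis--Dennis--Tapia) systems with linear inequalities studied in \cite{BJL,HHNTT}.

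\begin{theorem}\label{CDT}
For $x=(x',x'')\in\R^d\times\R^d$, let
$$f(x)=-2\langle x',x''\rangle,\qquad g_1(x)=\|x\|^2,\qquad g_2(x)=\|x'\|^2 .$$
Given $d$ and a rational matrix $B$, it is coNP-hard to decide whether $\U:=\U(f,g_1,g_2,Bx)$ is convex.
\end{theorem}

\begin{proof}
Put $F:=(f,g_1,g_2,B\,\cdot)$ and $V_\lambda:=\{(\lambda z,z):z\in\R^d\}$. On $V_\lambda$, each of $f,g_1,g_2$ is a constant multiple of $\|x\|^2$.

\medskip\noindent
{\it Step 1: If, for some $\lambda\in(0,1)$, the only $x\in V_\lambda$ with $Bx\le0$ is $x=0$, then $\U$ is not convex.} We have
$$\lambda f+\lambda^2g_1+(1-\lambda^2)g_2=\|x'-\lambda x''\|^2 .$$
Take $0\ne u\in V_\lambda$ and suppose that $F(x)\le\frac12(F(u)+F(-u))$. The identity forces $x\in V_\lambda$ and equality in the first three coordinates. Hence $x\ne0$ and $Bx\le0$, a contradiction.

\medskip\noindent
{\it Step 2: If, for every $\lambda\in[0,1]$, some $v_\lambda\in V_\lambda$ satisfies $Bv_\lambda<0$, then $\U$ is convex.} The set $\conv\U$ is the sum of the orthant and a linear image of $\{(x,X):X\succeq xx^T\}$. It is closed, because the $g_1$-coordinate bounds the trace of $X$. Each of its points dominates a boundary point, so it suffices to show that every boundary point $\omega$ lies in $\U$.

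Take a supporting functional $(\gamma_0,\gamma_1,\gamma_2,\mu)\ne0$ at $\omega$; it is nonnegative. Then $\omega\ge\sum_\nu\theta_\nu F(x^\nu)$ for a convex combination in which each $x^\nu$ minimizes
$$(\gamma_1+\gamma_2)\|x'\|^2-2\gamma_0\langle x',x''\rangle+\gamma_1\|x''\|^2+\mu^TBx .$$
If the quadratic part is positive definite, the $x^\nu$ coincide and $\omega\in\U$. Otherwise it is positive semidefinite and singular, so it equals $(\gamma_1+\gamma_2)\|x'-\lambda x''\|^2$ for some $\lambda\in[0,1]$. Boundedness from below gives $\mu^TBv_\lambda=0$, whence $\mu=0$. So $\gamma_1+\gamma_2>0$, and all $x^\nu$ lie in $V_\lambda$.

Let $\bar x=\sum_\nu\theta_\nu x^\nu$, and choose $\tau\ge0$ with $\|\bar x+\tau v_\lambda\|^2=\sum_\nu\theta_\nu\|x^\nu\|^2$. Then $F(\bar x+\tau v_\lambda)\le\omega$, as required.

\medskip\noindent
{\it Step 3: A parametric linear program.} Following an idea of Pardalos and Vavasis \cite{PV}, we force binary values by a single concave square. Take a graph on $\{1,\ldots,n\}$ and an integer $\kappa$. For $u=(b,\pi)\in\R^{2n}$, put $\sigma_n=0$ and $\sigma_{j-1}=(3b_j+\sigma_j)/4$. Let $\Pi=\{u\ge0:Cu\le\mathbf 1\}$ be the polytope given by
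$$b_j\le1,\qquad\pi_j\le1,\qquad b_j+\sigma_j-\pi_j\le1,\qquad b_i+b_j\le1\ \text{ for all edges }ij .$$
On $\Pi$ we have $\sigma_j\in[0,1]$. Define
$$\Theta(u):=\sum_j16^{-j}(9b_j+6\pi_j)-\sigma_0^2+16^{-n}\Big(\kappa-\tfrac12-\sum_jb_j\Big).$$
The recursion gives $\sigma_0^2=\sum_j16^{-j}(9b_j^2+6b_j\sigma_j)$. If $b$ is the indicator vector of an independent set of size $\kappa$, then $\pi_j=b_j\sigma_j$ gives a point of $\Pi$ with $\Theta<0$.

Suppose that no such independent set exists. Let $u\in\Pi$ and $\Sigma:=\sum_jb_j(1-b_j)$. The set $\{j:b_j>1/2\}$ is independent, so $\sum_jb_j\le\kappa-1+2\Sigma$. Moreover,
$$b_j\sigma_j-\pi_j\le\min\{b_j\sigma_j,(1-b_j)(1-\sigma_j)\}\le b_j(1-b_j).$$
Hence $\Theta(u)\ge16^{-n}(3\Sigma+\frac12-2\Sigma)>0$.

Write $\Theta(u)=c_0+c^Tu-(a^Tu)^2$, where $a^Tu=\sigma_0$, and put
$$\vartheta(\lambda):=c_0+\lambda^2+\min_{u\in\Pi}(c-2\lambda a)^Tu .$$
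This function is continuous, and $\min_{[0,1]}\vartheta=\min_\Pi\Theta$. So $\vartheta(\lambda)<0$ for some $\lambda\in(0,1)$ if the independent set exists, and $\vartheta>0$ on $[0,1]$ otherwise.

\medskip\noindent
{\it Step 4: The matrix $B$.} For $z=(z_0,z_1,\zeta)$, consider the system
\begin{equation}\label{dualLP}
z_0\ge0,\quad\zeta\ge0,\quad\lambda z_0\ge z_1,\quad C^T\zeta+z_0(c-2\lambda a)\ge0,\quad c_0z_0+\lambda z_1\ge\mathbf 1^T\zeta .
\end{equation}
It has the form $B(\lambda z,z)\le0$ for a rational matrix $B$ that does not depend on $\lambda$.

Suppose that $\vartheta(\lambda)>0$. Linear programming duality gives a solution of \eqref{dualLP} with $z_0=1$ and $z_1=\lambda$ in which the last inequality is strict. Since $C$ contains the identity matrix among its rows, some $\zeta'>0$ has $C^T\zeta'>0$. Adding a small multiple of $\zeta'$ to $\zeta$ and slightly decreasing $z_1$ makes all inequalities strict.

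Suppose that $\vartheta(\lambda)<0$ and $\lambda>0$. Weak duality excludes solutions with $z_0>0$. If $z_0=0$, then $0\le\mathbf 1^T\zeta\le\lambda z_1\le0$, so $z=0$.

By Steps 1--3, $\U$ is convex if and only if the graph has no independent set of size $\kappa$.
\end{proof}

\section{S-lemma and strong duality}

We finally translate Section~3 into statements about quadratic programs. Let $f(x)=-\|x\|^2$ and let $g_1,\ldots,g_m$ be positive definite forms on $\R^n$. For $\omega\in\R^m_+$, put
\begin{align*}
\varphi(\omega)&:=\min\{f(x):g_i(x)\le\omega_i,\ i=1,\ldots,m\},\\
\varphi_L(\omega)&:=\sup_{\lambda\in\R^m_+}\inf_{x\in\R^n}\Big\{f(x)+\sum_i\lambda_i(g_i(x)-\omega_i)\Big\}.
\end{align*}
The first problem asks for a longest vector in an intersection of concentric ellipsoids. For $\omega>0$, Slater's condition holds at $x=0$.

\begin{theorem}\label{duality}
The following statements are equivalent, and it is $\AER$-complete to decide whether they hold.
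\begin{description}
\item[$(i)$] The set $\U:=\U(f,g_1,\ldots,g_m)$ is convex.
\item[$(ii)$] {\rm [S-lemma]} For all $\omega>0$ and $\gamma\in\R$, if $g_i(x)\le\omega_i$, $i=1,\ldots,m$, implies $f(x)\ge\gamma$, then $f+\sum_i\lambda_i(g_i-\omega_i)\ge\gamma$ on $\R^n$ for some $\lambda\in\R^m_+$.
\item[$(iii)$] {\rm [Strong duality]} $\varphi(\omega)=\varphi_L(\omega)$ for all $\omega>0$.
\end{description}
\end{theorem}

\begin{proof}
Assume $(i)$, and let $\omega,\gamma$ satisfy the hypothesis of $(ii)$. Then $\U$ can be separated from $(\gamma,\omega)-{\rm int}\,\R^{m+1}_+$ by a nonzero nonnegative functional. By Slater's condition its first coefficient is positive, and $(ii)$ follows. Taking $\gamma=\varphi(\omega)$ in $(ii)$ gives $(iii)$.

Assume $(iii)$. Then $\varphi$ is convex on the open orthant, being a supremum of affine functions there. By compactness, $\varphi(\omega+\varepsilon\mathbf 1)\to\varphi(\omega)$ as $\varepsilon\downarrow0$. So $\varphi$ is convex on $\R^m_+$, and its epigraph $\U$ is convex. Completeness now follows from Theorem~\ref{complete}$(c)$.
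\end{proof}

\begin{corollary}
For every open semialgebraic set $O\subset\R^k$, there are positive definite forms $g_1,\ldots,g_m$ such that the set $G:=\{\omega>0:\varphi_L(\omega)<\varphi(\omega)\}$ is homotopy equivalent to $O$.
\end{corollary}

\begin{proof}
Theorem~\ref{universal}$(i)$ and Lemma~\ref{transfer} give a system for which $\Delta(\U)$ is homotopy equivalent to $O$. As in Step~2 of the proof of Theorem~\ref{CDT}, $\conv\U$ is closed. For $\omega>0$, separation and Slater's condition show that $(\gamma,\omega)\in\conv\U$ if and only if $\gamma\ge\varphi_L(\omega)$. A point of $\conv\U$ with some $\omega_i=0$ comes from $x=0$ alone, so it lies in $\U$. Hence
$$\Delta(\U)=\{(\gamma,\omega):\omega\in G,\ \varphi_L(\omega)\le\gamma<\varphi(\omega)\}.$$
The function $\varphi_L$ is finite and convex on the open orthant, and therefore continuous. So $\Delta(\U)$ deformation retracts onto the graph of $\varphi_L$ over $G$.
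\end{proof}

\section{Conclusions}

Hidden convexity and the convexity of real and complex joint numerical ranges are $\AER$-complete. In the real case, they realize every closed semialgebraic condition, and their failure can have any semialgebraic homotopy type. Unless the real polynomial hierarchy collapses, complete criteria in terms of multipliers and directions can therefore exist only for special classes of systems. Systems with one ball and linear inequalities form such a class, and a second convex quadratic constraint already leads to coNP-hardness. The number of functions grows with the dimension in all our reductions, so the hardness results say nothing about a fixed number of functions. The exact complexity for CDT systems with linear inequalities is also left open.

\end{document}
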